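# Almost sure lower bounds for the convergence factors of block steepest descent iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharp estimates of Neymeyr and Zhou for block steepest descent eigensolvers describe the worst case. We bound how much faster the iteration can be from a random initial subspace. Let the block size be $s$, and let the symmetric matrix have $n\ge 3s+1$ simple eigenvalues. For almost every start from which the iteration converges to the wanted invariant subspace, each Ritz value has an asymptotic convergence factor, and we bound this factor from below in terms of the spectrum. Suppose that the $s$ smallest and the $s$ largest unwanted eigenvalues form groups of small relative width $\eta$, and that some eigenvalue is within relative distance $\eta$ of the midpoint of the unwanted spectrum. Then the iteration is asymptotically at most $2+O(\eta\log 5s)$ times as fast as the cluster robust worst-case factor predicts. The constant 2 cannot be lowered. For sufficiently dense spectra we obtain a constant independent of the block size without requiring narrow groups.

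**Key words.** Block steepest descent, Rayleigh-Ritz procedure, random initial subspace, lower bound, cluster robustness.

## 1. Introduction

Block steepest descent approximates the $s$ smallest eigenvalues of a symmetric definite problem

$$Ax_j=\lambda_jMx_j,\qquad \lambda_1<\lambda_2<\dots<\lambda_n. \tag{1.1}$$

Each step enlarges an $s$-dimensional subspace by gradients of the Rayleigh quotient and returns to dimension $s$ by the Rayleigh-Ritz procedure. We work with $M=I$ and Euclidean gradients, so that the trial space is $\mathcal V+A\mathcal V$. Section 3.1 transfers the results to $A$-gradients and general $M$. Exact arithmetic is assumed throughout.

### 1.1. Worst-case estimates and random starts

Put

$$L=\lambda_n-\lambda_{s+1},\qquad \gamma_i=\frac{\lambda_{s+1}-\lambda_i}{L},\qquad i=1,\dots,s.$$

Neymeyr and Zhou [9] extended the vector estimates of [7, 8] and a block estimate of Knyazev [6] to all Ritz values and all eigenvalue intervals. For the last Ritz value in its final interval, their Theorem 3.1 gives the following.

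**Theorem 1.1.** *Let the $s$-dimensional subspace $\mathcal V$ contain no eigenvector, and let its largest Ritz value $\theta_s$ lie in $(\lambda_s,\lambda_{s+1})$. Then the $s$-th smallest Ritz value $\theta_s'$ in $\mathcal V+A\mathcal V$ satisfies*

$$\frac{\theta_s'-\lambda_s}{\lambda_{s+1}-\theta_s'}\le\frac1{(1+2\gamma_s)^2}\,\frac{\theta_s-\lambda_s}{\lambda_{s+1}-\theta_s}.$$

For $i<s$ the corresponding cluster robust factor is $(1+2\gamma_i)^{-2}$. Upper bounds that depend on the gap $\lambda_{s+1}-\lambda_i$ are developed in [6, 10, 14, 15].

The sharpness proof in [9] uses $s-1$ exact eigenvectors and one vector from a three-dimensional invariant subspace. Such subspaces form a null set, whereas the algorithm in [9] starts at random. This leaves room for a much better estimate that holds with high, or at least positive, probability. For a generic block, every Ritz vector is corrected by $s$ independent residuals, and one might expect the gain to grow with $s$.

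For a single vector and a linear system, the answer is classical. Akaike [1] proved that the normalized gradients approach a two-cycle, and that interior eigenvalues restrict the possible cycles. Pronzato, Wynn and Zhigljavsky [11, Sections 5 and 6] determined the stable cycles and concluded that typical iteration counts differ by at most a factor 2. Longer restart cycles for a single vector are treated in [2, 3], and the vector eigenvalue iteration in [7, 16]. We know of no corresponding lower bound for a block eigensolver.

### 1.2. Aim of this paper

We prove such lower bounds for every block size, assuming simple eigenvalues and $n\ge3s+1$. Let $\theta_i^{(k)}$ be the $i$-th Ritz value after $k$ steps. The quantities of interest are

$$q_i=\lim_{k\to\infty}\frac{\theta_i^{(k+1)}-\lambda_i}{\theta_i^{(k)}-\lambda_i},\qquad g_i=\frac{\ln q_i}{\ln\,(1+2\gamma_i)^{-2}}. \tag{1.2}$$

The *gain* $g_i$ is the number of steps predicted by the worst-case factor, divided by the number actually needed, in the limit of high accuracy.

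Theorem 3.1 bounds $q_i$ from below, and hence $g_i$ from above, for almost every convergent run. Theorem 3.2 shows that every value in

$$\Big[\frac1{1+8\gamma_i+8\gamma_i^2},\ \frac1{(1+2\gamma_i)^2}\Big] \tag{1.3}$$

is approximated with positive probability. For the spectra described in the abstract, with $\gamma_i$ fixed and $\eta\to0$, the interval (1.3) is the whole essential range of $q_i$ in the limit.

The use of two-cycles and their stability comes from [1, 11], and the monotonicity argument in Lemma 3.3 is a determinant version of one in [1, 3]. The block case raises three further difficulties. First, the $2s$ eigenvectors that carry the limiting cycle have to be identified. Second, a cycle has $s$ decay modes for each Ritz value, and we must show that the slowest one is excited almost surely. Third, stability controls only the spectral radius of a nonnormal matrix polynomial, while the lower bounds need a singular value.

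### 1.3. Notation and overview

The eigenvectors $x_j$ are orthonormal, and $\mathcal E_J=\operatorname{span}\{x_j:j\in J\}$. The orthogonal projector onto $\mathcal U$ is $\Pi_{\mathcal U}$, and $d(\mathcal U,\mathcal W)=\|\Pi_{\mathcal U}-\Pi_{\mathcal W}\|_F$. The *compression* of $A$ to $\mathcal U$ is $\Pi_{\mathcal U}A|_{\mathcal U}$. We write $H-\mu$ for $H-\mu I$.

The Grassmann manifold $\mathbb G$ of $s$-dimensional subspaces of $\mathbb R^n$ has dimension $s(n-s)$. "Almost every" refers to its invariant measure, which is the distribution of the column space of a Gaussian $n\times s$ matrix.

We call $\lambda_{2s+1},\dots,\lambda_{n-s}$ the *inner* eigenvalues. The remaining unwanted eigenvalues define

$$J_*=\{s+1,\dots,2s\}\cup\{n-s+1,\dots,n\},\qquad \chi(t)=\prod_{j\in J_*}(t-\lambda_j).$$

Section 2 rewrites the method as an iteration of residual spaces. Section 3 states and proves the bounds, and Section 4 evaluates them for three spectra.

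## 2. The iteration of the residual spaces

**Algorithm 1** (block steepest descent).

1. Choose $\mathcal V_0\in\mathbb G$.
2. For $k\ge0$, let $\mathcal V_{k+1}$ be spanned by orthonormal Ritz vectors for the $s$ smallest Ritz values of $A$ in $\mathcal V_k+A\mathcal V_k$. Ties may be broken arbitrarily.

A run is *successful* if $\theta_s^{(k)}<\lambda_{s+1}$ for some $k$. Every run that converges to $\mathcal E_{\{1,\dots,s\}}$ is successful. In any other run, $\theta_s^{(k)}-\lambda_s$ either stays at least $\lambda_{s+1}-\lambda_s$ or the run is successful as well.

In this section we only need $n\ge3s$. Define

$$R(\mathcal V)=(\mathcal V+A\mathcal V)\ominus\mathcal V,\qquad R_2(\mathcal V)=(\mathcal V+A\mathcal V+A^2\mathcal V)\ominus(\mathcal V+A\mathcal V).$$

The residual spaces of a run are $\mathcal Q_k=R(\mathcal V_k)$. Call $\mathcal V$ *regular* if $\dim(\mathcal V+A\mathcal V+A^2\mathcal V)=3s$. Then $R(\mathcal V)$ and $R_2(\mathcal V)$ belong to $\mathbb G$. Residuals of Ritz vectors are orthogonal to the trial space, so

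$$\mathcal V_{k+1}\perp R_2(\mathcal V_k),\qquad R(\mathcal V_{k+1})\subseteq R_2(\mathcal V_k). \tag{2.1}$$

**Lemma 2.1.** *Let $\mathfrak N\subset\mathbb G$ be a null set. For almost every $\mathcal V_0$, all iterates are regular and $\mathcal Q_{k+1}=R_2(\mathcal V_k)\notin\mathfrak N$ for all $k\ge0$.*

*Proof.* (a) We first show that almost every $\mathcal V$ is regular and that preimages of null sets under $R_2$ are null.

Let $\mathfrak O$ be the open set of regular $\mathcal V$ for which the compression of $A$ to $R_2(\mathcal V)^\perp$ has simple eigenvalues. In an affine chart, $\mathfrak O$ is described by the nonvanishing of a Gram determinant and of a discriminant, both rational functions.

The span of the vectors $v_j=x_{3j-2}+x_{3j-1}+x_{3j}$, $j=1,\dots,s$, belongs to $\mathfrak O$. Indeed, the eigenvalues of its compression are $\lambda_{3s+1},\dots,\lambda_n$ and the two Ritz values in each $\operatorname{span}\{v_j,Av_j\}$, which strictly interlace $\lambda_{3j-2},\lambda_{3j-1},\lambda_{3j}$. Hence $\mathfrak O$ has full measure.

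Let $\mathcal V\in\mathfrak O$ and $\mathcal Q=R_2(\mathcal V)$. Then $\mathcal K=\mathcal V+A\mathcal V$ is one of the finitely many invariant subspaces of the compression to $\mathcal Q^\perp$. Moreover, $\mathcal V$ is the kernel of the surjection $\Pi_{\mathcal Q}A:\mathcal K\to\mathcal Q$. So $R_2$ has finite fibres on $\mathfrak O$. By the constant rank theorem its differential is invertible somewhere, and by rationality it is invertible almost everywhere. At those points $R_2$ is a local diffeomorphism, which proves the claim.

(b) Let $\mathfrak Z$ consist of all $\mathcal Q\in\mathbb G$ for which some $\mathcal V\in\mathbb G$ satisfies $R(\mathcal V)\subsetneq\mathcal Q\subseteq\mathcal V^\perp$. We show that $\mathfrak Z$ is null.

After a permutation of the eigenvectors, $A=\operatorname{diag}(\Lambda_1,\Lambda_2)$ and $\mathcal V$ has a basis $\binom IE$. Then $\dim R(\mathcal V)=\operatorname{rank}(\Lambda_2E-E\Lambda_1)$. The map $E\mapsto\Lambda_2E-E\Lambda_1$ is a linear isomorphism because the eigenvalues are simple. Thus the condition $\dim R(\mathcal V)=r<s$ defines a manifold of codimension $(s-r)(n-s-r)$.

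For each such $\mathcal V$, the admissible $\mathcal Q$ form a Grassmann manifold of dimension $(s-r)(n-2s)$. The pairs $(\mathcal V,\mathcal Q)$ therefore form a manifold of dimension $s(n-s)-(s-r)^2$. Its projection to the second component is null.

(c) Let $\mathfrak M$ be any null set, and let a regular $\mathcal V$ have a successor in $\mathfrak M$. By (2.1), $R_2(\mathcal V)$ lies in $\mathfrak Z$ or in $R(\mathfrak M\cap\{\dim R=s\})$. The latter set is null, since $R$ is smooth on the open set $\{\dim R=s\}$. By (a), the subspaces with a successor in $\mathfrak M$ form a null set.

By induction, almost no $\mathcal V_0$ has any iterate in $\mathfrak M$. Take for $\mathfrak M$ the irregular subspaces together with $R_2^{-1}(\mathfrak N)$, and use (2.1). □

Suppose that $\mathcal Q\in\mathbb G$ and that the compression of $A$ to $\mathcal Q^\perp$ has $s$ eigenvalues below $\lambda_{s+1}$. Its other eigenvalues are at least $\lambda_{s+1}$ by the Courant-Fischer principle. Hence the spectral subspace $\mathcal V(\mathcal Q)$ of these $s$ eigenvalues depends smoothly on $\mathcal Q$. Put

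$$\Phi(\mathcal Q)=(\mathcal V(\mathcal Q)+\mathcal Q+A\mathcal Q)\ominus(\mathcal V(\mathcal Q)+\mathcal Q).$$

This map is smooth on the open set where its value has dimension $s$.

The space $\mathcal V_k$ is invariant under the compression to $\mathcal Q_k^\perp$. In a run with regular iterates we therefore have

$$\mathcal V_k=\mathcal V(\mathcal Q_k),\qquad \mathcal Q_{k+1}=\Phi(\mathcal Q_k)\qquad\text{whenever }\theta_s^{(k)}<\lambda_{s+1}. \tag{2.2}$$

We call $\mathcal Q\in\mathbb G$ a *cycle* if $\mathcal Q+A\mathcal Q=\mathcal E_J$ for some $J\subseteq\{s+1,\dots,n\}$ with $|J|=2s$. Let $Q$ and $\hat Q$ be orthonormal bases of $\mathcal Q$ and $\hat{\mathcal Q}=\mathcal E_J\ominus\mathcal Q$. Write

$$T=[Q,\hat Q]^TA[Q,\hat Q]=\begin{pmatrix}H&B^T\\B&\hat H\end{pmatrix},\qquad P(\mu)=B^{-1}(\mu-\hat H)B^{-T}(\mu-H). \tag{2.3}$$

Here $B$ is nonsingular by the definition of a cycle. The map $\Phi$ interchanges $\mathcal Q$ and $\hat{\mathcal Q}$.

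Every subspace near $\mathcal Q$ has a unique basis

$$Q+\hat QY+\sum_{j\notin J}x_ju_j^T,\qquad Y\in\mathbb R^{s\times s},\quad u_j\in\mathbb R^s. \tag{2.4}$$

We use $(Y,u)$, with $u=(u_j)_{j\notin J}$, as coordinates. Coordinates $(\hat Y,\hat u)$ near $\hat{\mathcal Q}$ are defined in the same way.

**Lemma 2.2.** *Near a cycle, $\Phi$ maps $u_j$ to $\hat u_j=N_j(Y,u)u_j$, where $N_j$ is smooth and*

$$N_j(0)=\begin{cases}B^{-T}(\lambda_j-H),&j>s,\\ (\lambda_j-\hat H)^{-1}B,&j\le s.\end{cases}$$

*The map $\Phi^2$ has the form*

$$Y\mapsto Y+O(\|u\|^2),\qquad u_j\mapsto D_j(Y,u)u_j, \tag{2.5}$$

*where $D_j$ is smooth, $D_j(0)=P(\lambda_j)$ for $j>s$, and $D_j(0)=P(\lambda_j)^{-1}$ for $j\le s$.*

*Proof.* If a subspace $\mathcal Q'$ is orthogonal to $x_j$, then $x_j$ is an eigenvector of the compression to $\mathcal Q'^\perp$. It lies in $\mathcal V(\mathcal Q')$ if $j\le s$, and it is orthogonal to $\mathcal V(\mathcal Q')$ if $j>s$. In both cases $\Phi(\mathcal Q')\perp x_j$. So $u_j=0$ implies $\hat u_j=0$, and Hadamard's lemma gives the smooth factor $N_j$.

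To compute $N_j(0)$, take $Q_\varepsilon=Q+\varepsilon x_jw^T$. The component of $AQ_\varepsilon$ orthogonal to $Q_\varepsilon$ is

$$\hat QB+\varepsilon x_jw^T(\lambda_j-H)+O(\varepsilon^2). \tag{2.6}$$

For $j>s$, this matrix is already orthogonal to $\mathcal V(\mathcal Q_\varepsilon)=\mathcal E_{\{1,\dots,s\}}$. Right multiplication by $B^{-1}$ gives the stated $N_j(0)$.

For $j\le s$, the space $\mathcal V(\mathcal Q_\varepsilon)$ is spanned by the $x_l$ with $l\le s$, $l\ne j$, and by a vector

$$v=x_j+\varepsilon(Qa+\hat Qb)+O(\varepsilon^2)$$

with Ritz value $\theta=\lambda_j+O(\varepsilon^2)$. The condition $Q_\varepsilon^Tv=0$ gives $a=-w$. The condition $(A-\theta)v\in\mathcal Q_\varepsilon$ gives $Ba+(\hat H-\lambda_j)b=0$.

Removing the $v$-component from (2.6) yields a basis $\hat Q+\varepsilon x_j\hat w^T+O(\varepsilon^2)$ of $\Phi(\mathcal Q_\varepsilon)$. Its orthogonality to $v$ forces $\hat w=-b=(\lambda_j-\hat H)^{-1}Bw$.

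The second step interchanges $H$ with $\hat H$ and $B$ with $B^T$, which gives $D_j(0)$. Finally, all points $(Y,0)$ near $0$ are cycles and so are fixed by $\Phi^2$. The reflection $2\Pi_{\mathcal E_J}-I$ commutes with $A$, hence with $\Phi^2$, and acts as $(Y,u)\mapsto(Y,-u)$. The $Y$-component of $\Phi^2$ is therefore even in $u$. This proves (2.5). □

## 3. Convergence analysis

**Theorem 3.1.** *Let $A$ be symmetric with simple eigenvalues, and let $n\ge3s+1$. For almost every $\mathcal V_0$, every successful run of Algorithm 1 has the following properties for $i=1,\dots,s$.*

*1. The spaces $\mathcal Q_k\oplus\mathcal Q_{k+1}$ converge to $\mathcal E_{J_*}$. The limit $q_i$ in (1.2) exists, and $0<q_i\le(1+2\gamma_i)^{-2}$.*

*2. For every inner eigenvalue $\mu$,*

$$q_i\ge\Big(1+2\,\Big|\frac{\chi(\lambda_i)}{\chi(\mu)}\Big|^{1/s}\Big)^{-1}. \tag{3.1}$$

*3. The bounds*

$$q_i\ge(1+2C\gamma_i)^{-2},\qquad 1\le g_i\le C \tag{3.2}$$

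*hold in each of the following cases.*

*3a) Suppose that $\lambda_{2s}-\lambda_{s+1}\le\eta L$, that $\lambda_n-\lambda_{n-s+1}\le\eta L$, and that some inner eigenvalue is within $\eta L$ of $(\lambda_{s+1}+\lambda_n)/2$. If $10\eta\log_2(5s)<1$, one can take*

$$C=\frac{2}{1-10\eta\log_2(5s)}.$$

*3b) Let $m\ge1$ be an integer. Suppose that every point of some interval of length $\ell>0$ is within $\ell/(16m^2)$ of an inner eigenvalue in that interval. Then one can take*

$$C=4\,s^{1/m}(L/\ell)^2.$$

The next theorem shows which factors do occur.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $t\in[1,2]$ and $\varepsilon>0$. There is a nonempty open set of initial subspaces with successful runs such that, almost everywhere on this set,*

$$\Big|q_i-\frac1{1+4t\gamma_i(1+\gamma_i)}\Big|<\varepsilon,\qquad i=1,\dots,s.$$

Under the hypotheses of 3a, the bound (3.1) gives

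$$\frac1{q_i}\le1+\frac{8(\gamma_i+\eta)(1+\gamma_i)}{(1-4\eta)^2}.$$

As $\eta\to0$, this matches the case $t=2$ of Theorem 3.2, which proves the assertion following (1.3). The gain for $t=2$ tends to 2 as $\gamma_i\to0$. So the constant 2 in 3a is optimal for every $s$; see also Example I.

The proofs need three preparatory results. The first gives convergence to a cycle.

**Lemma 3.3.** *In a successful run with regular iterates, $\mathcal V_k\to\mathcal E_{\{1,\dots,s\}}$. Moreover, there is a cycle $\mathcal Q$ with $\mathcal Q_{2k}\to\mathcal Q$ and $\mathcal Q_{2k+1}\to\hat{\mathcal Q}$.*

*Proof.* The Ritz values do not increase, so $\theta_s^{(k)}\le\lambda_{s+1}-\omega$ for some $\omega>0$ and all large $k$. We consider only such $k$. With orthonormal bases $V_k$ and $Q_k$,

$$AV_k=V_k\Theta_k+Q_kS_k,\qquad AQ_k=V_kS_k^T+Q_kH_k+Q_{k+1}B_k, \tag{3.3}$$

and $B_k$ is nonsingular by regularity. Let $W_k$ be an orthonormal basis of $(\mathcal V_k\oplus\mathcal Q_k)\ominus\mathcal V_{k+1}$, and put

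$$\varepsilon_k=\|W_k^TV_k\|_F=\|Q_k^TV_{k+1}\|_F.$$

(a) The discarded Ritz values are at least $\lambda_{s+1}$. Expanding $V_k$ in the Ritz vectors of the trial space gives

$$\operatorname{tr}\Theta_k-\operatorname{tr}\Theta_{k+1}\ge\omega\varepsilon_k^2.$$

Hence $\sum\varepsilon_k^2<\infty$. Since $Q_k^TAV_{k+1}=Q_k^TV_{k+1}\Theta_{k+1}$, the same expansion gives $\|S_k\|_F\le2\|A\|\varepsilon_k$.

For $j>s$, (3.3) implies $x_j^TV_k(\lambda_j-\Theta_k)=x_j^TQ_kS_k$. Thus $\|x_j^TV_k\|\le\|S_k\|/\omega\to0$, which proves the first assertion.

(b) The columns of $W_k$ lie in $\mathcal V_k\oplus\mathcal Q_k$ and are orthogonal to $\mathcal V_{k+1}\oplus\mathcal Q_{k+1}$. Evaluating $W_k^TAQ_{k+1}$ by (3.3) at the indices $k$ and $k+1$ gives

$$(W_k^TQ_k)B_k^T=(W_k^TQ_{k+2})B_{k+1}.$$

Let $\delta_k^2$ be the sum of the squared sines of the principal angles between $\operatorname{span}W_k$ and $\mathcal Q_{k+2}$. The corresponding sum for $\operatorname{span}W_k$ and $\mathcal Q_k$ is $\varepsilon_k^2$. Taking determinants, we obtain for large $k$

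$$(\det B_{k+1})^2\ge(1-\varepsilon_k^2)\,e^{\delta_k^2}\,(\det B_k)^2.$$

The $B_k$ are bounded and nonsingular. Hence $\inf|\det B_k|>0$ and $\sum\delta_k^2<\infty$. In particular, $d(\mathcal Q_k,\mathcal Q_{k+2})$ is square summable.

(c) Let $\Pi_k$ be the projector onto $\mathcal Q_k\oplus\mathcal Q_{k+1}$. By (3.3), (a) and (b), the norms $\|(I-\Pi_k)A\Pi_k\|$ are square summable. So are the norms $\|A\Pi_k-\Pi_kA\|$.

As the eigenvalues are simple, the off-diagonal entries of $\Pi_k$ in the eigenbasis are square summable. Since $\Pi_k^2=\Pi_k$, the same holds for the distances of its diagonal entries from $\{0,1\}$. Thus $d(\mathcal Q_k\oplus\mathcal Q_{k+1},\mathcal E_{J_k})$ is square summable for certain sets $J_k$ of size $2s$.

By (b), $\Pi_{k+1}-\Pi_k\to0$, so eventually $J_k=J$ is constant. By (a), $J\subseteq\{s+1,\dots,n\}$.

(d) Because $\inf|\det B_k|>0$, every accumulation point of $(\mathcal Q_k)$ is a cycle in $\mathcal E_J$. Put $\pi\mathcal Q_k=\Pi_{\mathcal E_J}\mathcal Q_k$. In the coordinates (2.4), $\pi$ is the map $(Y,u)\mapsto(Y,0)$.

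Cover the compact set of accumulation points by finitely many neighbourhoods on which (2.5) holds. Then, for large $k$,

$$d(\pi\mathcal Q_{k+2},\pi\mathcal Q_k)\le c\,d(\mathcal Q_k,\pi\mathcal Q_k)^2.$$

The right side is summable by (c). Hence the even and the odd subsequences converge. □

The second result says that a linear factor of a smooth map almost always shows its full spectral radius. The proof adapts the cone argument of stable manifold theory; cf. [13]. The other coordinates may converge arbitrarily slowly.

**Lemma 3.4.** *Let $F(y,u)=(f(y,u),D(y,u)u)$, where $f$ and $D$ are smooth near the fixed point $0$ of $F$. Let $r$ be the spectral radius of $D(0)$, and let $\varepsilon>0$. There is a neighbourhood $U$ of $0$ such that, for almost every $z_0$ whose orbit $z_k=(y_k,u_k)$ stays in $U$,*

$$\liminf_{k\to\infty}\|u_k\|^{1/k}\ge r-\varepsilon.$$

*Proof.* We start with a linear observation. Let $K$ be a matrix of spectral radius $\varrho>0$. Write $w=w^++w^-$, where $w^+$ lies in the invariant subspace $X^+$ of the eigenvalues of modulus $\varrho$ and $w^-$ lies in the complementary invariant subspace. For all small $\delta>0$ there is a norm with

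$$\|w\|=\max(\|w^+\|,\|w^-\|),\quad \|Kw^+\|\ge(\varrho-\delta)\|w^+\|,\quad \|Kw^-\|\le(\varrho-5\delta)\|w^-\|.$$

Suppose that $\|w_0^-\|\le\|w_0^+\|$ and that

$$\|w_{k+1}-Kw_k\|\le\delta\max\big(\|w_k\|,(\varrho-2\delta)^k\|w_0\|\big). \tag{3.4}$$

Then induction gives

$$\|w_k^-\|\le\|w_k^+\|,\qquad \|w_k\|\ge(\varrho-2\delta)^k\|w_0\|. \tag{3.5}$$

*Case 1: $F'(0)$ has spectral radius $\varrho>1$.* Take $K=F'(0)$ and $\varrho-2\delta>1$. Let $U$ be a closed ball on which $\|F'-K\|\le\delta$. The difference of two orbits in $U$ is bounded and satisfies (3.4). By (3.5), their starting points cannot differ by a nonzero element of $X^+$. The closed set of points whose orbits stay in $U$ is therefore null by Fubini's theorem, and the assertion holds.

*Case 2: $F'(0)$ has spectral radius at most 1.* We may assume $r>0$. Take $K=D(0)$ and $2\delta<\varepsilon$, and put $\vartheta=(r-2\delta)/(r-4\delta)>1$. Extend the norm on $u$ to a norm on $z$. There is a constant $c$ such that, on every sufficiently small closed ball $U$,

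$$\|D(z)-D(\tilde z)\|\le c\|z-\tilde z\|,\qquad \|z_k-\tilde z_k\|\le c\,\vartheta^k\|z_0-\tilde z_0\|.$$

The second inequality concerns orbits in $U$ and follows by using an equivalent norm with $\|F'(0)\|<\vartheta$. Shrink $U$ so that $\|D(z)-K\|\le\delta/2$ and $c^2\|u\|\le\delta/2$ on $U$.

If an orbit in $U$ has $\|u_k^-\|<\|u_k^+\|$ for some $k$, then (3.5), applied from that index on, proves the assertion for this orbit. The starting points of all other orbits in $U$ form a closed set $Z$. On these orbits $\|u_k\|=\|u_k^-\|$ for all $k$, so

$$\|u_k\|\le(r-4\delta)^k\|u_0\|. \tag{3.6}$$

Let $z_0,\tilde z_0\in Z$ differ only in $u^+$, and put $w_k=u_k-\tilde u_k$. Then

$$w_{k+1}-Kw_k=(D(z_k)-K)w_k+(D(z_k)-D(\tilde z_k))\tilde u_k.$$

The right side has norm at most $\frac\delta2\|w_k\|+\frac\delta2(r-2\delta)^k\|w_0\|$. Hence (3.5) holds, and this contradicts (3.6) unless $w_0=0$. By Fubini's theorem, $Z$ is null. □

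The third result identifies the cycles that attract random starts, and their convergence factors.

**Proposition 3.5.** *For almost every $\mathcal V_0$, the residual spaces of a successful run converge to a cycle, as in Lemma 3.3, with the following properties.*

*(i) For every $j>s$ with $j\notin J$, the spectral radius of $P(\lambda_j)$ is at most 1.*

*(ii) $J=J_*$.*

*(iii) For $i\le s$, the limit $q_i$ exists and equals $\sigma_i^2$, where*

$$\sigma_i=\big\|(\hat H-\lambda_i)^{-1/2}B(H-\lambda_i)^{-1/2}\big\|_2. \tag{3.7}$$

*Proof.* For a cycle $\mathcal Q$ and $j\notin J$, let $r_j(\mathcal Q)$ be the spectral radius of $D_j(0)$. It is independent of the chosen bases and continuous in $\mathcal Q$.

Fix $J$, $j$ and a rational $\varepsilon>0$. At each cycle in $\mathcal E_J$, apply Lemma 3.4 to $\Phi^2$ with the distinguished coordinate $u_j$. Shrink the neighbourhood to an open one that contains only cycles in $\mathcal E_J$ and on which $r_j$ varies by less than $\varepsilon$. Countably many of these neighbourhoods cover all cycles in $\mathcal E_J$.

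Let $\mathfrak N$ be the union of the exceptional null sets, over all $J$, $j$ and $\varepsilon$. By Lemmas 2.1 and 3.3, almost every successful run avoids $\mathfrak N$ and converges to a cycle $\mathcal Q$. Since $\|u_j\|$ is comparable to the norm of the projection of $x_j$ onto the subspace (2.4), we obtain

$$\liminf_{k\to\infty}\|\Pi_{\mathcal Q_{2k}}x_j\|^{1/k}\ge r_j(\mathcal Q),\qquad j\notin J. \tag{3.8}$$

The left side is at most 1. This proves (i).

For (ii), let $\mu=\lambda_j$ with $j>s$ and $j\notin J$, and consider

$$\begin{pmatrix}H-\mu&tB^T\\tB&\hat H-\mu\end{pmatrix},\qquad t\ge1.$$

At $t=1$ this is $T-\mu$, which is nonsingular. For $t>1$, a nonzero null vector $(a,b)$ would satisfy $a\ne0$ and $P(\mu)a=t^2a$, contrary to (i). So the inertia does not depend on $t$.

Dividing by $t$ and letting $t\to\infty$ shows that there are exactly $s$ negative eigenvalues. Thus every unwanted index outside $J$ has exactly $s$ elements of $J$ below it and $s$ above it. This forces $J=J_*$.

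For (iii), put $H_i=H-\lambda_i$ and $\hat H_i=\hat H-\lambda_i$. Since $T-\lambda_i$ is positive definite, so are $H_i$, $\hat H_i$ and the Schur complements

$$\Gamma=H_i-B^T\hat H_i^{-1}B,\qquad \hat\Gamma=\hat H_i-BH_i^{-1}B^T.$$

The matrix $D_i(0)=H_i^{-1}B^T\hat H_i^{-1}B$ is self-adjoint in the $H_i$-inner product. Its eigenvalues lie in $(0,1)$, and the largest is $\sigma_i^2$.

Let $w_k$ be the coordinate $u_i$ of $\mathcal Q_{2k}$, so that $w_{k+1}=(D_i(0)+o(1))w_k$. Split $w_k=w_k^++w_k^-$ along the top eigenspace and its $H_i$-orthogonal complement, and use the $H_i$-norm. Let $\varrho<\sigma_i^2$ be the next eigenvalue, or $0$ if there is none.

If $\|w_k^+\|\le\|w_k^-\|$ for all large $k$, then $\limsup\|w_k\|^{1/k}\le\varrho$, contrary to (3.8). So $\tau_k=\|w_k^-\|/\|w_k^+\|<1$ for arbitrarily large $k$. Whenever $\tau_k\le1$ and $k$ is large,

$$\tau_{k+1}\le(\varrho/\sigma_i^2)\tau_k+o(1).$$

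Hence $\tau_k\to0$, and the direction of $w_k$ approaches the top eigenspace.

We now relate $w_k$ to the Ritz value $\theta=\theta_i^{(2k)}$, which tends to $\lambda_i$. Let $\tilde Q$ be the basis (2.4) of $\mathcal Q_{2k}$, so that $\tilde Q^Tx_i=w_k$. The Ritz vector $v$ satisfies $(A-\theta)v=\tilde Qc$ for some $c$, and $\tilde Q^Tv=0$. With $\xi=x_i^Tv$, these equations give

$$(\lambda_i-\theta)\xi=w_k^Tc,\qquad \xi w_k+G_kc=0,\qquad G_k=\sum_{j\ne i}\frac{\tilde Q^Tx_jx_j^T\tilde Q}{\lambda_j-\theta}.$$

The matrices $G_k$ tend to the upper left block of $(T-\lambda_i)^{-1}$, which is $\Gamma^{-1}$. Thus $\xi\ne0$ for large $k$, since otherwise $c=0$ and $v=0$. Eliminating $c$, we get

$$\theta_i^{(2k)}-\lambda_i=w_k^TG_k^{-1}w_k=(1+o(1))\,w_k^T\Gamma w_k.$$

In the same way, and by Lemma 2.2,

$$\theta_i^{(2k+1)}-\lambda_i=(1+o(1))\,\hat w_k^T\hat\Gamma\hat w_k,\qquad \hat w_k=(-\hat H_i^{-1}B+o(1))w_k.$$

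If $w$ lies in the top eigenspace and $\hat w=-\hat H_i^{-1}Bw$, then $B^T\hat w=-\sigma_i^2H_iw$. Therefore

$$w^T\Gamma w=(1-\sigma_i^2)\,w^TH_iw,\qquad \hat w^T\hat\Gamma\hat w=(\sigma_i^2-\sigma_i^4)\,w^TH_iw.$$

So the error ratio from even to odd steps tends to $\sigma_i^2$. The vector $\hat w$ lies in the top eigenspace of $\hat H_i^{-1}BH_i^{-1}B^T$, so the same calculation applies from odd to even steps. □

*Proof of Theorem 3.1.* Consider the cycle given by Proposition 3.5.

1\. The spectrum of $T-\lambda_i$ lies in $[\gamma_iL,(1+\gamma_i)L]$. Wielandt's inequality [4, Section 7.4], applied to the orthogonal vectors $(a,0)$ and $(0,b)$, states that

$$|b^TBa|\le(1+2\gamma_i)^{-1}(a^TH_ia)^{1/2}(b^T\hat H_ib)^{1/2}.$$

Thus $\sigma_i\le(1+2\gamma_i)^{-1}$. The other assertions of part 1 follow from Proposition 3.5.

2\. The Schur determinant formula and (2.3) give the polynomial identity

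$$\det(P(t)-I)=\frac{\det(T-t)}{(\det B)^2}=\frac{\chi(t)}{(\det B)^2}.$$

For an inner eigenvalue $\mu$, property (i) implies $|\chi(\mu)|\le2^s(\det B)^2$. All eigenvalues of $P(\lambda_i)$ are real and at least $1/q_i>1$. Hence

$$(1/q_i-1)^s\le\frac{\chi(\lambda_i)}{(\det B)^2}\le2^s\Big|\frac{\chi(\lambda_i)}{\chi(\mu)}\Big|,$$

which is (3.1).

3\. Let $\beta$ be the smallest singular value of $B$. Since $B$ is an off-diagonal block of $T-(\lambda_{s+1}+\lambda_n)/2$, we have $\beta\le\|B\|\le L/2$. We first prove (3.2) with

$$C_0=\frac{L^2}{4\beta^2}\ge1.$$

By (ii), $\alpha=\lambda_{s+1}$ is the smallest eigenvalue of $T$. Let $(a,b)$ be a unit eigenvector. Then $(H-\alpha)a=-B^Tb$ and $(\hat H-\alpha)b=-Ba$. Consequently

$$h:=a^T(H-\alpha)a=b^T(\hat H-\alpha)b=-b^TBa.$$

Applying $(T-\alpha)^2\preceq L(T-\alpha)$ to $(a,0)$ gives

$$Lh\ge\|B^Tb\|^2+\|Ba\|^2\ge\beta^2.$$

By (3.7) and the inequality of the arithmetic and geometric means,

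$$\sigma_i\ge\frac{h}{\sqrt{(h+\gamma_iL\|a\|^2)(h+\gamma_iL\|b\|^2)}}\ge\frac{h}{h+\gamma_iL/2}\ge\frac1{1+2C_0\gamma_i}.$$

Bernoulli's inequality $1+2C_0\gamma_i\le(1+2\gamma_i)^{C_0}$ then yields $g_i\le C_0$. It remains to show that $C_0\le C$ in the two cases.

3a) Shift and scale so that $[\lambda_{s+1},\lambda_n]=[-1,1]$. Then $C_0=\beta^{-2}$ and $\|B\|\le1$. Put $e=2\eta$, so that $e<0.1$. All eigenvalues of $T$ have modulus at least $1-e$, and some inner eigenvalue satisfies $|\mu|\le e$.

Let $G$ be the upper right block of $(T-\mu)^{-1}$. Eliminating $b$ from $(T-\mu)\binom ab=\binom0y$ gives $B(I-P(\mu))a=y$. Hence

$$(I-P(\mu))^{-1}=GB.$$

By (i), every eigenvalue of this matrix has real part at least $1/2$. Next,

$$(1-\mu^2)(T-\mu)^{-1}=T+\mu+E,\qquad E=(I-T^2)(T-\mu)^{-1},$$

where $\|E\|\le2e/(1-2e)\le2.5e$. Taking upper right blocks, we find

$$(1-\mu^2)GB=B^TB+E_{12}B,\qquad \|E_{12}B\|\le2.5e.$$

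We now use Kahan's theorem [5]: if $X$ is Hermitian of order $s$ and $Z$ is arbitrary, the eigenvalues of $X$ and $X+Z$ can be paired so that each pair differs by at most $(\log_2s+2.038)\|Z\|_2$. With $X=B^TB$ it gives

$$\beta^2\ge\frac{1-e^2}2-2.5e(\log_2s+2.038)\ge\frac12-5\eta\log_2(5s).$$

This proves 3a.

3b) The polynomial $p(t)=\operatorname{tr}(P(t)^m)$ has degree $2m$. Its leading coefficient is

$$\operatorname{tr}\big((B^TB)^{-m}\big)\ge\beta^{-2m}.$$

By (i), $|p(\mu)|\le s$ at every inner eigenvalue.

Let $\|p\|$ be the maximum norm on the given interval. Markov's inequality $\|p'\|\le8m^2\|p\|/\ell$ gives $\|p\|\le s+\|p\|/2$, so $\|p\|\le2s$. By Chebyshev's theorem, a monic polynomial of degree $2m$ has norm at least $2(\ell/4)^{2m}$ on this interval. See [12] for both facts. Hence $\beta^{-2}\le16s^{1/m}/\ell^2$, which proves 3b. □

*Proof of Theorem 3.2.* By continuity we may assume $t<2$. Choose $\varphi$ with $\sin^22\varphi=1/t$, and define a cycle by the columns

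$$Qe_j=\cos\varphi\;x_{s+j}+\sin\varphi\;x_{n+1-j},\qquad \hat Qe_j=-\sin\varphi\;x_{s+j}+\cos\varphi\;x_{n+1-j}$$

for $j=1,\dots,s$. With $a_j=\lambda_{s+j}$ and $b_j=\lambda_{n+1-j}$, we have

$$P(\mu)=\operatorname{diag}\Big(1+4t\,\frac{(\mu-a_j)(\mu-b_j)}{(b_j-a_j)^2}\Big)_{j=1}^s.$$

At an inner eigenvalue, all entries lie in $[1-t,1)\subset(-1,1)$. At $\mu=\lambda_i$ with $i\le s$, all entries exceed 1. The smallest is the first one, $1+4t\gamma_i(1+\gamma_i)$, and it equals $\sigma_i^{-2}$.

Thus every $D_j(0)$ in (2.5) has norm less than 1. Near $\mathcal Q$, the map $\Phi^2$ contracts $u$ by a fixed factor and moves $Y$ by $O(\|u\|^2)$. Summing the geometric series shows that all orbits from a small neighbourhood $U$ of $\mathcal Q$ stay near $\mathcal Q$ and converge to cycles. For small enough $U$, the values $\sigma_i^2$ of these cycles are within $\varepsilon$ of those of $\mathcal Q$.

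Consider the set of $\mathcal V_0$ with $\theta_s^{(0)}<\lambda_{s+1}$, $\dim R(\mathcal V_0)=s$ and $R(\mathcal V_0)\in U$. It is open. It is nonempty because it contains $\mathcal V(\mathcal Q')$ for every $\mathcal Q'\in U\setminus\mathfrak Z$, where $\mathfrak Z$ is the null set from the proof of Lemma 2.1. Now (2.2) and Proposition 3.5 complete the proof. □

This construction also explains two features of Theorem 3.1.

First, an inner eigenvalue is needed. For $n=3s$ the preparatory results remain valid, and the construction works for every $t\ge1$. Arbitrarily small factors $q_i$ then occur with positive probability. Embedding this case in a larger matrix shows that "almost every" cannot be replaced by "every".

Second, for $s\ge2$ the left endpoint of (1.3) is a lower bound only in the limit $\eta\to0$. Pairing $x_{s+j}$ with $x_{n-s+j}$ instead replaces $\gamma_i$ by the strictly larger number $\min_j(\lambda_{s+j}-\lambda_i)/(\lambda_{n-s+j}-\lambda_{s+j})$.

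### 3.1. The $A$-gradient iteration for generalized eigenproblems

Let $A$ and $M$ be symmetric and positive definite. The $A$-gradient iteration, which is Algorithm 1 of [9], uses the trial space $\mathcal V+A^{-1}M\mathcal V$. Following the substitutions in [9], put

$$\tilde A=-A^{-1/2}MA^{-1/2},\qquad \tilde{\mathcal V}=A^{1/2}\mathcal V.$$

The trial space becomes $\tilde{\mathcal V}+\tilde A\tilde{\mathcal V}$. Each eigenvalue or Ritz value $\theta$ becomes $-1/\theta$. This change preserves the ordering, null sets, open sets and the limits $q_i$. We obtain the following.

**Corollary 3.6.** *Let the positive definite pair $(A,M)$ have $n\ge3s+1$ simple eigenvalues. The assertions of Theorems 3.1 and 3.2 on $q_i$ and $g_i$ hold for the $A$-gradient iteration if every $\lambda_j$ is replaced by $-1/\lambda_j$ in the hypotheses and bounds, including $L$, $\gamma_i$ and $\chi$. In particular, almost every successful run satisfies*

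$$\frac1{q_i}\le1+2\Big(\frac{\lambda_l}{\lambda_i}\Big)^2\prod_{j\in J_*}\Big|\frac{\lambda_j-\lambda_i}{\lambda_j-\lambda_l}\Big|^{1/s},\qquad 2s<l\le n-s. \tag{3.9}$$

The two steepest ascent iterations of [9] are covered by applying the theorems to $-A$ and to $-\tilde A$.

## 4. Examples

The following statements concern almost every successful run. They evaluate the bounds above and involve no simulation.

**Example I: Euclidean gradients for a discrete Laplacian.** The matrix $\operatorname{tridiag}(-1,2,-1)$ has the simple eigenvalues $2-2\cos(j\pi/(n+1))$. Consecutive eigenvalues differ by at most $2\pi/(n+1)$.

Let $s\log(5s)/n\to0$. Then case 3a applies with $\eta=O(s/n)$, so

$$1\le g_i\le2+O\Big(\frac{s\log(5s)}n\Big),\qquad i=1,\dots,s.$$

Also $\gamma_i\to0$, so the gain belonging to the parameter $t$ in Theorem 3.2 tends to $t$. The essential range of $g_i$ therefore converges to the interval $[1,2]$.

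**Example II: $A$-gradients and Weyl growth.** Let the eigenvalues of $(A,M)$ be the first $n$ terms of a fixed, strictly increasing positive sequence with

$$\lambda_j=c\,j^{2/d}\big(1+O(j^{-\epsilon})\big),\qquad 0<\epsilon\le1.$$

Let $s\to\infty$ and $n/s\to\infty$. The first group of unwanted eigenvalues is not narrow, so we use case 3b with the interval $[-1/\lambda_{2s+1},-1/\lambda_{n-s}]$.

Here $L/\ell\to2^{2/d}$, and the gaps between the transformed inner eigenvalues are $O(\ell s^{-\epsilon})$. We may take $m=\lceil\ln^2s\rceil$ and obtain

$$g_i\le2^{2+4/d}+o(1),\qquad i=1,\dots,s.$$

For $d=2$ the limit of this bound is 16. Thus the gain stays bounded as the number of residuals tends to infinity.

**Example III: The test problem of Neymeyr and Zhou.** Experiments II and III of [9] use $A$-gradients with $s=6$ for a finite element Laplacian on a circular sector. Assume, as in their analysis, that the discrete eigenvalues are simple. We insert the values from Table 1 of [9] into part 1 of Theorem 3.1 and into (3.9) with $l=15$. Neglecting terms of order $\lambda_{15}/\lambda_{n-5}$, we get:

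| $i$ | lower bound for $q_i$ | upper bound for $q_i$ | upper bound for $g_i$ |
|---|---|---|---|
| 1 | 0.0026 | 0.0107 | 1.31 |
| 6 | 0.119 | 0.498 | 3.04 |

## 5. Conclusion

Enlarging the block improves the gap ratio $\gamma_i$. For the simple spectra in cases 3a and 3b of Theorem 3.1, sharing $s$ residuals and starting at random almost surely bring only a bounded further asymptotic gain. When the extreme groups of unwanted eigenvalues become narrow and an eigenvalue lies near the midpoint, the optimal bound tends to 2 for every fixed block size. Factors arbitrarily close to the worst case occur with positive probability for every simple spectrum with $n\ge3s+1$.

We do not claim that the constant in 3b is optimal. The results do not bound the length of the transient phase, and they do not cover inexact preconditioning or longer restart cycles.
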